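# Mutual Support by a Sensor and Several Attackers for a Maneuvering Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slow sensor must keep a target within its sensing radius until a fast attacker intercepts it. For one attacker in the plane and a target that never turns, Surve, Bopardikar, Von Moll, Weintraub and Casbeer showed that capture is guaranteed exactly when the Apollonius circle lies inside the sensable region, and they bounded the critical target speed. We study this game in $\mathbb R^n$, $n\ge2$, with any number of attackers and an arbitrarily maneuvering target. Let $v^S<v^T<v^A$ be the speeds of the sensor, the target and the slowest attacker. First, if there is one attacker, or if
$$v^T\le v^\dagger:=\frac{(v^A)^3}{(v^A)^2+3v^Av^S+(v^S)^2},$$
then the team can force capture if and only if the intersection of the Apollonius balls lies in the open sensable region. Second, $v^\dagger$ is sharp. For every larger target speed there is a planar engagement with three attackers in which the containment holds, yet the target escapes with one turn. Third, for one attacker we determine the critical target speed exactly, through a polynomial equation of degree at most six. Fourth, again for one attacker, we find in closed form the best escape threshold valid for all initial orientations.

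## I. Introduction

Suppose that a slow surveillance aircraft is guiding interceptors toward a vehicle that they cannot see themselves. If the vehicle holds its course, the aircraft can fly toward the point where contact will be lost. A vehicle that can turn has another option: it can draw the aircraft one way and then leave by another. Can such a feint save a vehicle that would be caught on every straight course? We show that the answer depends on the number of interceptors and on one explicit speed threshold.

### A. Related Work

The sensor-attacker-target game is due to Surve et al. [1], who treat one attacker and a *passive* (constant-velocity) target in the plane. They prove the containment criterion, the existence of a critical target speed, one lower bound on that speed and two upper bounds. They leave open an explicit necessary and sufficient speed condition and the extension to three dimensions. As we recall it, a later letter [2] carries the passive conditions over to one attacker facing a target that turns at fixed time intervals. We were unable to consult that letter and use nothing from it.

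Our attackers use the classical parallel pursuit strategy [3]. The confinement of an evader to its initial dominance region, or to a neighborhood of it, is studied in [3]–[5], and discrete-time play with several pursuers in [6]. These results decide games whose goal set is fixed. Here the escape set moves with the sensor, so confinement alone does not decide the game. For simple motions and a convex terminal set, open-loop constructions are known to solve the game [7], and our one-attacker argument is in that spirit. With several attackers the capture set is a nonconvex union; see [8] for simple-motion games with nonconvex terminal sets.

Rubio and Ruiz [9] recently proved that a geometric escape time is the value of a planar game between two slow sensors and a faster evader. Their game has no attacker.

### B. Contributions

All agents have simple motion and capture is point capture, as in [1].

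1. **An exact condition against a maneuvering target.** For one attacker, and for any number of attackers when $v^T\le v^\dagger$, the containment criterion is necessary and sufficient for capture in every dimension (Theorem 1). The team's strategy is explicit. A variant needs only position measurements (Corollary 1).
2. **A sharp threshold for feints.** For every $v^T>v^\dagger$, the criterion fails in some planar engagement with three attackers (Theorem 2).
3. **The exact critical speed.** For one attacker, an equality replaces the bounds of [1] (Theorem 3).
4. **The best orientation-free thresholds.** For one attacker, we find the smallest escape threshold valid for all orientations. It is always below $v^A$, whereas the threshold of [1] can be vacuous (Theorem 4).

**Organization of this paper:** Section II states the game. Section III introduces the strategies and estimates their sensitivity to the target's heading. Section IV proves the main results, Section V revisits two examples of [1], and Section VI concludes.

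## II. Problem Formulation

A sensor $S$, attackers $A^1,\dots,A^m$ and a target $T$ move in $\mathbb R^n$, where $n\ge2$ and $m\ge1$. Their velocities are measurable functions of time with
$$\|\dot S_t\|\le v^S,\qquad \|\dot A^i_t\|\le v^i,\qquad \|\dot T_t\|\le v^T .$$

**Notation:** Put $v^A=\min_i v^i$ and
$$\nu=v^S/v^T,\qquad \mu_i=v^T/v^i,\qquad \mu=v^T/v^A=\max_i\mu_i .$$
The relative positions are $x=T-S$ and $y_i=T-A^i$, and their lengths at time $t$ are $d_t^{ST}$ and $d_t^{iT}$. When $m=1$ we drop the index $i$ and write $d_t^{AT}$. Time subscripts are omitted when the time is fixed. Whenever we compute velocities, time is scaled so that $v^T=1$.

An *interception* is a time at which some $d_t^{iT}$ vanishes. Given a sensing radius $R$, the outcomes are those of [1].

- **Escape:** $d_t^{ST}\ge R$ at a time strictly before any interception.
- **Capture:** an interception occurs at a time $t_f$, and $d_t^{ST}<R$ on $[0,t_f]$.

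**Assumption 1 (Information Pattern).** While the target is within range, the team observes its current position and velocity. The target observes all current positions and knows the team's strategy.

**Assumption 2 (Speeds and Initial Positions).** We have $0<v^S<v^T<v^A$, $d_0^{ST}<R$, and $d_0^{iT}>0$ for all $i$.

Both assumptions are in force throughout. The *game of kind* asks which side can force its outcome.

## III. Agent Strategies and Their Properties

For $P\in\mathbb R^n$, let
$$f(P)=\|P-S\|-\nu\|P-T\|,\qquad g_i(P)=\mu_i\|P-A^i\|-\|P-T\|.$$

**Definition 1 (Sensable Region and Required Radius).** The *sensable region* is $\mathcal S=\{f<R\}$, the open version of the region in [1]. The *Apollonius balls* are $\mathcal A^i=\{g_i\ge0\}$, and $\mathcal A=\bigcap_i\mathcal A^i$. The *required radius* is
$$\rho=\max_{P\in\mathcal A}f(P),$$
and a maximizer is called a *contact point*.

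Thus $\mathcal A\subset\mathcal S$ if and only if $\rho<R$.

The ray from $T$ with unit direction $u$ leaves $\mathcal A^i$ at distance
$$\tau_i(u)=\frac{\mu_i^2\,u\cdot y_i+\mu_i\sqrt{\mu_i^2(u\cdot y_i)^2+(1-\mu_i^2)\|y_i\|^2}}{1-\mu_i^2}. \tag{1}$$
For fixed $\|y_i\|$, this has positive derivative in $u\cdot y_i$ and ranges from $\mu_i\|y_i\|/(1+\mu_i)$ to $\mu_i\|y_i\|/(1-\mu_i)$. Put $\tau=\min_i\tau_i$.

We use the Fritz John rule [10, Sec. 4.2]. Suppose a point locally maximizes $g_0$ subject to $g_1,\dots,g_m\ge0$, and all these functions are differentiable at that point. Then $\sum_{i=0}^m b_i\nabla g_i=0$ there for some $b_i\ge0$, not all zero, with $b_i=0$ for each inactive constraint.

**Lemma 1 (Properties of the Required Radius).** *Before interception, the following hold.*

1. *We have $\rho>\|x\|$, and $\rho$ is a Lipschitz function of the positions.*
2. *Let $Q$ be a contact point, and let $e,p,q_i$ be the unit vectors pointing to $Q$ from $T,S,A^i$. There are $b_i\ge0$, zero unless $Q\in\partial\mathcal A^i$, such that*
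$$p-\nu e=\sum_i b_i(e-\mu_iq_i). \tag{2}$$
3. *Along any motion, at almost every time, the $b_i$ can be chosen so that also*
$$\dot\rho=\nu\,e\cdot\dot T-p\cdot\dot S+\sum_i b_i\big(e\cdot\dot T-\mu_i\,q_i\cdot\dot A^i\big). \tag{3}$$

*Proof of Lemma 1.* The point $T$ is interior to $\mathcal A$, $f(T)=\|x\|$, and $f$ grows at rate $1-\nu$ along a ray pointing directly away from $S$. Hence $\rho>\|x\|$. Since $f$ is convex along each ray from $T$,
$$\rho=\max_{\|u\|=1}\big[\|x+\tau(u)u\|-\nu\tau(u)\big]. \tag{4}$$
By (1), $\tau_i(u)$ is Lipschitz in $y_i$, uniformly in $u$. This proves part 1.

A contact point differs from $T$, $S$ and every $A^i$, so $f$ and the $g_i$ are smooth there, with gradients $p-\nu e$ and $\mu_iq_i-e$. Apply the Fritz John rule. Since $e\cdot\nabla g_i<0$ for all $i$, the multiplier of $f$ is nonzero. Normalizing it to $1$ gives (2).

At almost every $t$, all positions and $\rho$ are differentiable. The pair $(Q,t)$ maximizes $f_{t'}(P)-\rho_{t'}$ over the pairs $(P,t')$ satisfying $g_{i,t'}(P)\ge0$ for all $i$. Apply the rule to this problem. Its space components give (2) as before, and its time component gives (3). ∎

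### A. Strategy for $S$

On the ray from $T$ with unit direction $u$, the equation $f=\rho$ holds at exactly one distance,
$$r(u)=\frac{\Omega+\sqrt{\Omega^2+(1-\nu^2)(\rho^2-\|x\|^2)}}{1-\nu^2},\qquad \Omega=\nu\rho-x\cdot u. \tag{5}$$
We have $f<\rho$ before this point and $f>\rho$ beyond it. Consequently,
$$\tau(u)\le r(u). \tag{6}$$
The sensor answers the target heading $u$ with the unit heading
$$\sigma(u)=\frac{x+r(u)u}{\rho+\nu r(u)} . \tag{7}$$
This is the heading of [1, Lemma 1], with the current value of $\rho$ in place of $R$. At a contact point, $Q=T+r(e)e$ and $p=\sigma(e)$.

The next lemma is our main estimate. It limits how far the target can pull the sensor away from a contact point.

**Lemma 2 (Sensitivity of the Sensor's Heading).** *Suppose that $\mu(1+\nu)\le1$, and let $\kappa=(1+\mu)/(1+\nu\mu)$. If $e$ is the direction of a contact point, then every unit vector $u$ satisfies*
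$$\|\sigma(u)-\sigma(e)\|\le\kappa\|u-e\|. \tag{8}$$

*Proof of Lemma 2.* Let $\delta=\|x\|/\rho<1$. If $\delta=0$, then $\sigma$ is the identity and (8) holds because $\kappa>1$. Assume $\delta>0$.

*Step 1: planar coordinates.* Split $e$ and $u$ into components along $x$ and orthogonal to $x$, the latter having unit directions $n_1$ and $n_2$. The map $\sigma$ preserves these directions, and the angle of $\sigma(u)$ with $x$ depends only on the angle of $u$ with $x$. With these angles fixed, the squares of both sides of (8) are affine in $n_1\cdot n_2$. It therefore suffices to treat $n_2=\pm n_1$.

Identify the resulting plane with $\mathbb C$, with $T=0$ and $x>0$, and write $\operatorname{cis}\theta=\cos\theta+\mathrm i\sin\theta$. For $\phi\in\mathbb R$, put $s=\delta\sin\phi$ and
$$\gamma^T(\phi)=\phi-\arcsin(\nu s),\qquad \gamma^S(\phi)=\phi-\arcsin s .$$
Both functions have positive derivative and map $\mathbb R$ onto itself. We claim that
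$$x+r\operatorname{cis}\gamma^T=(\rho+\nu r)\operatorname{cis}\gamma^S,
\qquad r=\rho\,\frac{\sqrt{1-s^2}-\delta\cos\phi}{\sqrt{1-\nu^2s^2}-\nu\sqrt{1-s^2}}>0. \tag{9}$$
Indeed, after multiplication by $\operatorname{cis}(-\phi)$, both imaginary parts equal $-(\rho+\nu r)s$, and the real parts agree for this $r$. Thus $\sigma(\operatorname{cis}\gamma^T)=\operatorname{cis}\gamma^S$.

By symmetry, we may take $e=\operatorname{cis}\gamma^T(\phi_1)$ with $\phi_1\in[0,\pi]$. Write $u=\operatorname{cis}\gamma^T(\phi_2)$ with $|\gamma^T(\phi_2)-\gamma^T(\phi_1)|\le\pi$, and put $s_j=\delta\sin\phi_j$.

*Step 2: if $\delta>\mu$, then $s_1\le\mu$ and $\phi_1\le\pi/2$.* Each vector $e-\mu_iq_i$ lies in the convex cone of half-angle $\arcsin\mu$ about $e$. By (2), so does $p-\nu e$. Since $e$ and $p$ are unit vectors, the angle between $p-\nu e$ and $e$ equals the angle between $e-\nu p$ and $p$. The latter is $\arcsin s_1$, because $e-\nu p$ is a positive multiple of $\operatorname{cis}\phi_1$. Hence $s_1\le\mu$.

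Suppose that $\phi_1>\pi/2$. Let $P=r\operatorname{cis}\gamma^T$ be the point with parameter $\pi-\phi_1$. It has the same value of $s$ as $Q$, and $|P|<|Q|$ by (9). Dividing (9) by $r\operatorname{cis}\gamma^T$ gives
$$\frac{x}{Z}+1=\Big(\frac{\rho}{|Z|}+\nu\Big)\operatorname{cis}(\gamma^S-\gamma^T),\qquad Z=P,Q .$$
The last factor depends only on $s$. Subtracting the two equations and taking moduli yields $|Q|-|P|=\delta|Q-P|$.

On the other hand, (6) gives an index $i$ with $g_i(P)\le0\le g_i(Q)$. The triangle inequality then gives $|Q|-|P|\le\mu|Q-P|$, contradicting $\delta>\mu$.

*Step 3: a scalar inequality.* Let $G(s)=\arcsin s-\kappa\arcsin(\nu s)$. Since $\kappa\nu<1$, $G$ is increasing on $(-1,1)$. We claim that
$$G'(s)\le\frac{\kappa-1}{\sqrt{\mu^2-s^2}},\qquad |s|<\mu. \tag{10}$$
Use $\kappa-1=\mu(1-\kappa\nu)$ and expand both sides with the series for $(1-s^2)^{-1/2}$, whose coefficients are positive. It suffices to show that
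$$c(j)=(1-\kappa\nu)\mu^{-2j}+\kappa\nu^{2j+1}-1\ge0,\qquad j=0,1,2,\dots$$
The function $c$ is convex in the real variable $j$, and
$$c(0)=0,\qquad c(1)=\mu^{-2}(1-\nu)(1+\mu)(1-\mu-\mu\nu)\ge0 .$$
Hence $c(j)\ge0$ for $j\ge1$, which proves (10).

*Step 4: comparison of angles.* Let
$$\Psi(\phi)=\kappa\gamma^T(\phi)-\gamma^S(\phi)=(\kappa-1)\phi+G(\delta\sin\phi).$$
We show that
$$(\Psi(\phi_2)-\Psi(\phi_1))(\phi_2-\phi_1)\ge0. \tag{11}$$
If $\delta\le\mu$, then $|\delta\cos\phi|\le\sqrt{\mu^2-s^2}$, so $\Psi$ is nondecreasing by (10).

Now let $\delta>\mu$, so that Step 2 applies. We have $\gamma^T(-\pi)\le\gamma^T(\phi_1)-\pi$ and $\gamma^T(\phi_1+\pi)\ge\gamma^T(\phi_1)+\pi$. Hence $\phi_2\in[-\pi,\phi_1+\pi]$. On $[-\pi,\phi_1]$ we have $s_2\le s_1$, and on $[\phi_1,\pi-\phi_1]$ we have $s_2\ge s_1$. In both cases (11) holds because $G$ is increasing.

In the remaining case, $\phi_2=\pi-\phi'$ with $|\phi'|\le\phi_1$, so $|s_2|\le s_1\le\mu$. Then
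$$\phi_1+\phi'=\int_{-s_2}^{s_1}\frac{ds}{\sqrt{\delta^2-s^2}}\le\arcsin\frac{s_1}{\mu}+\arcsin\frac{s_2}{\mu},$$
while (10) gives
$$\frac{G(s_1)-G(s_2)}{\kappa-1}\le\arcsin\frac{s_1}{\mu}-\arcsin\frac{s_2}{\mu}.$$
The right sides add up to at most $\pi$. Therefore $G(s_1)-G(s_2)\le(\kappa-1)(\phi_2-\phi_1)$, which is (11).

Finally, let $\Delta^S=|\gamma^S(\phi_2)-\gamma^S(\phi_1)|$ and $\Delta^T=|\gamma^T(\phi_2)-\gamma^T(\phi_1)|\le\pi$. By (11), $\Delta^S\le\kappa\Delta^T$. So the angle $\alpha\in[0,\pi]$ between $\sigma(u)$ and $\sigma(e)$ is at most $\kappa\Delta^T$. On $(0,\pi/2]$, $\sin t$ increases and $(\sin t)/t$ decreases. It follows that $\sin(\alpha/2)\le\kappa\sin(\Delta^T/2)$, which is (8). ∎

### B. Strategy for $A^i$

Each attacker answers the heading $u$ by aiming at $T+\tau_i(u)u$, as in [1], [3]. Its unit heading is
$$z_i(u)=\mu_i\big(u+y_i/\tau_i(u)\big).$$
If a contact point lies on $\partial\mathcal A^i$, then $q_i=z_i(e)$.

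**Lemma 3 (Sensitivity of an Attacker's Heading).** *For all unit vectors $u,e$,*
$$\|z_i(u)-z_i(e)\|\le\mu_i\|u-e\|.$$

*Proof of Lemma 3.* Put $t_1=\tau_i(e)$ and $t_2=\tau_i(u)$. Compute the squared distance between $T+t_1e$ and $T+t_2u$ by the law of cosines, first at $T$ and then at $A^i$:
$$(t_1-t_2)^2+t_1t_2\|u-e\|^2=\mu_i^{-2}\big[(t_1-t_2)^2+t_1t_2\|z_i(u)-z_i(e)\|^2\big].$$
The claim follows because $\mu_i<1$. ∎

To answer a target moving at any admissible speed, write $\dot T=\lambda u+(1-\lambda)(-u)$. Here $\lambda=(1+\|\dot T\|)/2$, and $u$ is the direction of $\dot T$, or a fixed unit vector if $\dot T=0$. The *team strategy* is
$$\dot S=v^S\big[\lambda\sigma(u)+(1-\lambda)\sigma(-u)\big],\qquad
\dot A^i=v^i\big[\lambda z_i(u)+(1-\lambda)z_i(-u)\big]. \tag{12}$$
When the target flies at full speed, so does the team.

The right sides of (12) are bounded and measurable in time. While all $y_i\ne0$, they are locally Lipschitz in the positions, uniformly in $\dot T$. Every target control therefore produces a unique motion up to the first interception time $t_f$. Along this motion,
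$$\dot y_i=-\Big(\frac{\lambda}{\tau_i(u)}+\frac{1-\lambda}{\tau_i(-u)}\Big)y_i .$$
The upper bound on $\tau_i$ shows that $d^{iT}$ decreases at rate at least $v^i-v^T$. Hence
$$t_f\le\min_i\frac{d_0^{iT}}{v^i-v^T}. \tag{13}$$

## IV. Main Results

Recall that $v^\dagger=(v^A)^3/\big((v^A)^2+3v^Av^S+(v^S)^2\big)$. Since $\nu\mu=v^S/v^A$, the condition $v^T\le v^\dagger$ is equivalent to $\mu(1+3\nu\mu+\nu^2\mu^2)\le1$. It enters through the identity
$$\nu(\kappa^2-1)-(1-\nu)(1-\mu)=\frac{1-\nu}{(1+\nu\mu)^2}\big[\mu(1+3\nu\mu+\nu^2\mu^2)-1\big]. \tag{14}$$

**Lemma 4 (Monotonicity of the Required Radius).** *If $m=1$ or $v^T\le v^\dagger$, then under strategy (12), $\rho_t$ is nonincreasing on $[0,t_f)$ for every target control.*

*Proof of Lemma 4.* By Lemma 1, it suffices to show that the right side of (3) is nonpositive for all multipliers as in part 2 of that lemma. That expression is linear in the velocities. We may therefore assume that $\dot T=u$ is a unit vector, $\dot S=\nu\sigma(u)$ and $\dot A^i=z_i(u)/\mu_i$.

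*Case $m=1$.* By (2), equation (3) becomes $\dot\rho=p\cdot\dot x+b\mu\,q\cdot\dot y$, where
$$\dot x=\frac{\rho\sigma(u)-x}{r(u)},\qquad \dot y=-\frac{y}{\tau(u)}.$$
Take the inner product of (2) with $Q-T=(Q-S)-x=(Q-A)-y$. This gives $\rho-p\cdot x=b\mu\,q\cdot y$. Since $\rho>\|x\|$, inequality (6) yields
$$\dot\rho\le(\rho-p\cdot x)\Big(\frac1{r(u)}-\frac1{\tau(u)}\Big)\le0 .$$

*Case $v^T\le v^\dagger$.* First, $\mu(1+\nu)\le1$. This is clear if $\mu\le1/2$, and otherwise $\mu(1+\nu)\le\mu(1+3\nu\mu)\le1$. So Lemma 2 applies.

All headings are unit vectors, so (3) can be written as
$$2\dot\rho=\nu\big(\|\sigma(u)-\sigma(e)\|^2-\|u-e\|^2\big)+\sum_ib_i\big(\|z_i(u)-z_i(e)\|^2-\|u-e\|^2\big).$$
Taking norms in (2) gives $\sum_ib_i\ge(1-\nu)/(1+\mu)$. Lemmas 2 and 3 now imply
$$2\dot\rho\le\big[\nu(\kappa^2-1)-(1-\nu)(1-\mu)\big]\|u-e\|^2 .$$
This is nonpositive by (14). ∎

**Theorem 1 (Winning Condition for a Maneuvering Target).** *Let $n\ge2$, and suppose that $m=1$ or $v^T\le v^\dagger$.*

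1. *If $\rho_0<R$, strategy (12) captures the target under every target control, within the time (13).*
2. *If $\rho_0>R$, a constant heading escapes against every team control.*
3. *If $\rho_0=R$, the target can prevent capture and the team can prevent escape.*

*In particular, the team can force capture if and only if $\mathcal A_0\subset\mathcal S_0$.*

**Remark 1 (Range of Validity).** If $v^A\ge(1+\sqrt2)v^T$, then $\mu(1+3\mu+\mu^2)\le1$. The theorem then applies for every $v^S<v^T$ and every number of attackers. For $m=1$, the time (13) is the best possible guarantee, since the target can flee along the initial line of sight.

*Proof of Theorem 1.* Under (12), Lemmas 1 and 4 give $d_t^{ST}<\rho_t\le\rho_0$ for $t<t_f$. By continuity, $d_{t_f}^{ST}\le\rho_0$. This proves part 1 and the team's half of part 3.

Now let the target fly at full speed to an initial contact point $Q$. Every earlier point of the segment is interior to all the balls $\mathcal A_0^i$, so no interception occurs before it arrives. By then the sensor has moved at most $\nu\|Q-T_0\|$, so $d^{ST}\ge f_0(Q)=\rho_0$ on arrival. If $\rho_0=R$, this rules out capture. If $\rho_0>R$, the distance reaches $R$ strictly before arrival, and the target escapes. ∎

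**Corollary 1 (Position Measurements Suffice).** *If $\rho_0<R$, and $m=1$ or $v^T\le v^\dagger$, the team can force capture using only current and past target positions.*

*Proof of Corollary 1.* The team waits for a time $h>0$. It then plays (12) against the delayed point $T_{t-h}$, whose velocity is determined by recorded positions. Until an attacker meets that point, $d^{ST}\le\rho_0+v^Th$.

At that moment the sensor stops and the attacker switches to pure pursuit. It intercepts the target within a further time $v^Th/(v^A-v^T)$. Throughout, $d^{ST}\le\rho_0+v^Tv^Ah/(v^A-v^T)$, which is less than $R$ for small $h$. ∎

We next show that $v^\dagger$ cannot be increased in Theorem 1.

**Theorem 2 (Escape by a Feint).** *Let $n=2$ and $m=3$, let all attackers have speed $v^A$, and suppose that $v^T>v^\dagger$. There are initial positions and a radius $R$ such that $\mathcal A_0\subset\mathcal S_0$ and every passive target can be captured, but the target escapes against every team strategy by flying at full speed and turning at most once.*

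*Proof of Theorem 2.* By (14), we can fix $\delta\in(0,\mu)$ so that $k=(1+\delta)/(1+\nu\delta)$ satisfies
$$\nu(k^2-1)>(1-\nu)(1-\mu). \tag{15}$$
Put $T_0=(0,0)$ and $S_0=(\delta,0)$. Let $r(\theta)$ be the polar equation of the curve $f=1$, given by (5) with $1$ in place of $\rho$. It is smooth, even, and decreasing on $[0,\pi]$, with
$$r_0:=r(0)=\frac{1+\delta}{1-\nu},\qquad r(\pi)=\frac{1-\delta}{1-\nu},\qquad \frac{r_0}{1+\nu r_0}=k .$$

*Step 1: two attackers behind the target.* For small $\omega>0$, let
$$B^\pm=(r_0,0)+\frac{r_0}{\mu}(-\cos\omega,\pm\sin\omega)=:(-\alpha,\pm\beta),\qquad \alpha,\beta>0 .$$
Let $\tau_B(\theta)$ be the polar equation of the Apollonius circle of an attacker at $B^+$. By (1), it increases with $\alpha\cos\theta-\beta\sin\theta$. Hence $\tau_B(0)=r_0$, $\tau_B'(0)<0$, and $\tau_B<r_0$ on $(0,\pi]$.

As $\omega\to0$, $\tau_B(\pi)$ tends to $r_0(1-\mu)/(1+\mu)$, which is less than $r(\pi)$ because $\delta<\mu$. Fix $\omega$ with $\tau_B(\pi)<r(\pi)$.

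We claim that $\tau_B<r$ on $(0,\pi]$. A point $P=(X,Y)$ of the circle satisfies
$$2\alpha X=(\mu^{-2}-1)\|P\|^2-\alpha^2-\beta^2+2\beta Y .$$
For $Y\ge0$, substitution into $\|P-S_0\|^2=\|P\|^2-2\delta X+\delta^2$ gives
$$\|P-S_0\|^2-(1+\nu\|P\|)^2\le H(\|P\|^2),$$
with equality when $Y=0$. Here $H(\zeta)$ is an affine function minus $2\nu\sqrt\zeta$, so it is convex. The two points with $Y=0$ show that $H(r_0^2)=0$ and $H(\tau_B(\pi)^2)<0$. Thus $f(P)<1$ whenever $\tau_B(\pi)\le\|P\|<r_0$. If instead $\|P\|<\tau_B(\pi)$, then $\|P\|<\min r$, and again $f(P)<1$. This proves the claim.

*Step 2: two contact points.* The ratio $r/\tau_B$ equals $1$ at $0$, has positive derivative there, and exceeds $1$ on $(0,\pi]$. So for all small $\varepsilon>0$, its minimum on $[\varepsilon,\pi]$ is $c_\varepsilon=r(\varepsilon)/\tau_B(\varepsilon)$.

Place attackers $A^\pm$ at $c_\varepsilon B^\pm$. Place $A^0$ on the positive horizontal axis so that its Apollonius circle passes through
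$$Q^\pm=r(\varepsilon)(\cos\varepsilon,\pm\sin\varepsilon).$$
On $[\varepsilon,\pi]$ we have $\tau_+=c_\varepsilon\tau_B\le r$. On $[0,\varepsilon]$ we have $\tau_0\le r$, because $\tau_0$ increases, $r$ decreases, and they agree at $\varepsilon$. By symmetry, $f\le1$ on $\mathcal A_0$.

The point $Q^+$ lies on the circles of $A^0$ and $A^+$. It is farther from $A^-$ than from $A^+$, so it is interior to $\mathcal A^-$. Hence $\rho_0=1$, and both $Q^+$ and $Q^-$ are contact points.

Consider (2) at $Q^+$ as $\varepsilon\to0$. Then
$$p-\nu e\to(1-\nu,0),\qquad e-\mu q_0\to(1+\mu,0),\qquad e-\mu q_+\to(1-\mu\cos\omega,\ \mu\sin\omega).$$
The last two limits are linearly independent. For small $\varepsilon$, the two circles therefore cross transversally and the nonnegative multipliers are unique. Moreover,
$$b_0\to\frac{1-\nu}{1+\mu},\qquad b_+\to0 .$$

*Step 3: the feint.* By the implicit function theorem, the crossings $Q^\pm$ depend smoothly on the positions near the initial configuration, and they remain in $\mathcal A$. So $M=\tfrac12\big(f(Q^+)+f(Q^-)\big)$ is smooth there, with $M\le\rho$ and $M_0=1$.

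Differentiating $g_0(Q^+)=g_+(Q^+)=0$ and using (2) shows that the derivative of $f(Q^+)$ is the right side of (3). The mirror statement holds for $Q^-$.

Let the target use $\dot T=(1,0)$. In the average, the vertical components of $p$ and $q_0$ cancel. At the initial configuration, every choice of team velocities therefore gives
$$\dot M\ge\nu(\cos\varepsilon-|p^x|)+b_0(\cos\varepsilon-|q_0^x|)+b_+(\cos\varepsilon-1),$$
where the superscript $x$ denotes the horizontal component. The vertical components of $p$ and $q_0$ are $(k+o(1))\sin\varepsilon$ and $\mu\sin\varepsilon$. The right side thus equals
$$\frac{\varepsilon^2}{2}\big[\nu(k^2-1)-(1-\nu)(1-\mu)+o(1)\big].$$
By (15), we can fix $\varepsilon$ so that this is positive.

Since $M$ is smooth and the speeds are bounded, there are $c,h>0$, independent of the team's control, such that $\dot M\ge c$ almost everywhere on $[0,h]$ and no interception occurs on that interval. Hence $\rho_h\ge1+ch$.

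Choose $R\in(1,1+ch)$, so that $\mathcal A_0\subset\mathcal S_0$. If the target has not escaped by time $h$, it turns toward a current contact point. It then escapes by the proof of part 2 of Theorem 1, which used neither $m=1$ nor $v^T\le v^\dagger$.

Against a passive target with heading $u$, the team holds the initial headings $\sigma(u)$ and $z_i(u)$. By (7), $x_t$ moves along the segment from $x_0$ to the unit vector $\sigma(u)$ during $[0,r(u)]$. Interception occurs at time $\tau(u)\le r(u)$, with $d^{ST}\le1<R$ throughout. ∎

We now return to one attacker and regard $\rho_0$ as a function of $v^T$, with all other data fixed.

**Theorem 3 (Exact Critical Target Speed).** *Let $m=1$ and $n\ge2$. There is a unique $v^{T\star}\in(v^S,v^A)$ at which $\rho_0=R$. The team can force capture of a maneuvering target if and only if $v^T<v^{T\star}$, and the target can force escape if and only if $v^T>v^{T\star}$.*

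*If the agents are not collinear, choose coordinates in their plane with $A_0=(0,0)$, $S_0=(L,0)$ and $T_0=(\xi,\eta)$, where $L,\eta>0$. Put*
$$N(w)=\frac{L^2w^2+(v^A)^2-(Rw+v^S)^2}{2L},\qquad D(w)=(v^Aw)^2-N(w)^2 .$$
*Then*
$$(v^{T\star})^2=\min_{w>0,\ D(w)\ge0}\Big[(v^A)^2+(d_0^{AT}w)^2-2\xi N(w)-2\eta\sqrt{D(w)}\Big]. \tag{16}$$
*Every minimizer is among the at most six roots of*
$$4\big[(d_0^{AT})^2w-\xi N'(w)\big]^2D(w)=\eta^2D'(w)^2. \tag{17}$$

**Remark 2 (Boundary Cases).** Theorem 4 gives $v^{T\star}$ for collinear agents. In [1, Theorem 4], the case $v^T=v^{T\star}$ is assigned to the team. Under the strict inequality in the definition of capture, it is a draw.

*Proof of Theorem 3.* As $v^T$ increases, $\mathcal A_0$ grows and $f$ strictly increases at every point other than $T_0$. So $\rho_0$ is strictly increasing, and it is continuous by (4).

Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme values of (1), and put
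$$\ell_-=(1-\nu)\tau_{\min}=d_0^{AT}\frac{v^T-v^S}{v^A+v^T},\qquad
\ell_+=(1-\nu)\tau_{\max}=d_0^{AT}\frac{v^T-v^S}{v^A-v^T}.$$
Apply the triangle inequality in (4), taking $u$ along $x$ and along $y$ for the lower bounds. This gives
$$\max\{d_0^{ST}+\ell_-,\ \ell_+-d_0^{ST}\}\le\rho_0\le d_0^{ST}+\ell_+ . \tag{18}$$
Thus $\rho_0\to d_0^{ST}<R$ as $v^T\downarrow v^S$, and $\rho_0\to\infty$ as $v^T\uparrow v^A$. Together with Theorem 1, this proves the first assertions.

Let $\Gamma$ be the set of pairs $(P,t)$ with $t>0$, $\|P-A_0\|=v^At$ and $\|P-S_0\|=R+v^St$. We claim that
$$v^{T\star}=\min_{(P,t)\in\Gamma}\frac{\|P-T_0\|}{t}.$$
For a pair in $\Gamma$, the ratio $v=\|P-T_0\|/t$ exceeds $v^S$, because $d_0^{ST}<R$. If $v<v^A$, then at target speed $v$ we have $P\in\mathcal A_0$ and $f(P)=R$, so $v\ge v^{T\star}$. If $v\ge v^A$, that inequality is immediate. At speed $v^{T\star}$, a contact point lies on $\partial\mathcal A_0$ by (2), and it supplies a pair with equality.

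Fix $t=1/w$. Subtracting the squared equations of the two spheres shows that $P$ has coordinate $N(w)/w^2$ along the axis $A_0S_0$. Its distance from that axis is $\sqrt{D(w)}/w^2$, and such points exist exactly when $D(w)\ge0$. The one nearest to $T_0$ lies in the half-plane containing $T_0$. Expanding $w^2\|P-T_0\|^2$ at that point gives (16).

Finally,
$$4L^2D(w)=\big[(Rw+v^S)^2-(Lw-v^A)^2\big]\big[(Lw+v^A)^2-(Rw+v^S)^2\big].$$
The positive roots are $(v^A-v^S)/(R+L)$, together with $(v^A+v^S)/(L-R)$ if $L>R$, or $(v^A-v^S)/(R-L)$ if $L<R$. They are simple. Since $\eta>0$, the objective in (16) has inward slope $-\infty$ at these endpoints, so every minimizer is interior.

Setting the derivative to zero and squaring gives (17), which has degree at most six. It is not an identity: at $w=0$ its left side is nonpositive, while $D'(0)=-2N(0)N'(0)\ne0$. ∎

The orientation-free thresholds of [1] are
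$$\underline v^T=\frac{(R-d_0^{ST})v^A+d_0^{AT}v^S}{d_0^{AT}+R-d_0^{ST}},\qquad
\overline v^T=\frac{(R-d_0^{ST})v^A+d_0^{AT}v^S}{d_0^{AT}-R+d_0^{ST}},$$
where we set $\overline v^T=\infty$ if its denominator is not positive. The second accounts only for flight directly away from the sensor. Flight directly away from the attacker supplies the missing term.

**Theorem 4 (Best Orientation-Free Thresholds).** *Let $m=1$ and $n\ge2$. Then*
$$\underline v^T\le v^{T\star}\le\hat v^T:=\min\Big\{\overline v^T,\ \frac{(R+d_0^{ST})v^A+d_0^{AT}v^S}{d_0^{AT}+R+d_0^{ST}}\Big\}<v^A .$$
*The lower bound is attained when $x$ and $y$ initially point in the same direction, and the upper bound when they point in opposite directions. If $x=0$, the two bounds coincide.*

*Proof of Theorem 4.* The left and right members of (18) increase with $v^T$, and they equal $R$ at $\hat v^T$ and $\underline v^T$, respectively. This proves the bounds, and they coincide when $d_0^{ST}=0$. The second entry in the minimum is a strict convex combination of $v^A$ and $v^S$, so $\hat v^T<v^A$.

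If $x$ and $y$ point in the same direction, taking $u$ in that direction gives equality on the right of (18).

Suppose they point in opposite directions, and let $\rho'$ be the left member of (18). At the two points of the Apollonius sphere on the common axis, $f$ takes the values $d_0^{ST}+\ell_-$ and $|\tau_{\max}-d_0^{ST}|-\nu\tau_{\max}$. Both are at most $\rho'$.

On the sphere, $\|P-T_0\|^2$ is a nonconstant affine function of the axial coordinate, and $\|P-S_0\|^2$ is affine in that coordinate as well. Hence
$$\|P-S_0\|^2-(\rho'+\nu\|P-T_0\|)^2$$
is a convex function of $\|P-T_0\|^2$. It is nonpositive at both ends of its range, so it is nonpositive on the whole sphere. By (4), $\rho_0=\rho'$, which gives $v^{T\star}=\hat v^T$. ∎

## V. Numerical Evaluation

We evaluate the thresholds for the engagements of [1, Secs. V-B and V-C]. Both have $S_0=(0,0)$, $R=2$ and $v^A=1$. The entries are rounded and play no part in the proofs.

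| $A_0$ | $T_0$ | $v^S$ | $\underline v^T$ | $v^{T\star}$ | $\hat v^T$ | $\overline v^T$ | $v^\dagger$ |
|---|---|---|---|---|---|---|---|
| $(-2,1)$ | $(1,0.5)$ | 0.125 | 0.3217 | 0.3285 | 0.5679 | 0.5845 | 0.7191 |
| $(3,3)$ | $(1.5,0.5)$ | 0.3 | 0.3879 | 0.4803 | 0.5181 | 0.5181 | 0.5025 |

In the first engagement, the minimum in (16) occurs near $w=0.228$. The resulting speed agrees with the simulations of [1], which show capture at $v^T=0.325$ and escape at $v^T=0.35$. Here $\hat v^T$ is strictly smaller than $\overline v^T$.

In the second, the best bounds reported in [1] place the critical speed in $[0.3879,\,0.4896]$. Equation (16) gives $0.4803$, attained near $w=0.405$.

## VI. Conclusion

The containment criterion of [1] decides the game against an arbitrarily maneuvering target, in every dimension, when there is one attacker or when $v^T\le v^\dagger$. At every higher target speed, a single turn defeats the criterion in some planar engagement with three attackers. For one attacker, we also determined the critical speed and its extreme values over all initial orientations.

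Two questions remain for $v^T>v^\dagger$. We do not know whether the criterion is still exact for two attackers. For three or more, the true winning region is still to be determined.

## References

[1] P. Surve, S. D. Bopardikar, A. Von Moll, I. Weintraub, and D. W. Casbeer, "Mutual support by sensor-attacker team for a passive target," arXiv:2509.06092, 2025.

[2] P. Surve et al., "Heterogeneous pursuit of an active target under sensing constraints," *IEEE Control Systems Letters* (cited from memory; details not verified).

[3] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[4] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," *Automatica*, 2024; arXiv:2111.09205.

[5] W. Huang, L. Liang, N. Xu, and F. Deng, "Dominance regions of pursuit-evasion games in non-anticipative information patterns," arXiv:2502.02932, 2025.

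[6] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

[7] B. N. Pshenichnyi and M. I. Sagaidak, "Differential games of prescribed duration," *Cybernetics*, vol. 6, 1970.

[8] L. V. Kamneva and V. S. Patsko, "Construction of the solvability set in differential games with simple motions and nonconvex terminal set," *Trudy Inst. Mat. i Mekh. UrO RAN*, vol. 23, no. 1, pp. 143–157, 2017.

[9] J. Rubio and U. Ruiz, "Escaping two moving sensing disks: Explicit characteristics and the complete value of a two-pursuer detection game," arXiv:2611.35754, 2026.

[10] M. S. Bazaraa, H. D. Sherali, and C. M. Shetty, *Nonlinear Programming: Theory and Algorithms*, 3rd ed. Wiley, 2006.
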